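# Monte-Carlo Graph Search: a Regret Bound without Unrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of `GBOP-D`, an optimistic planner for deterministic Markov Decision Processes that stores each state only once. Leurent and Maillard (2020) showed that its simple regret decays at a rate governed by a branching factor $\kappa_\infty$, which never exceeds the factor $\kappa$ of tree-based planning. Their proof unrolls the graph into a possibly infinite tree and follows the tightening of value bounds on that tree. We give a self-contained proof that needs neither step. It consists of one chain of inequalities along a sampled path, followed by the root test for a series. It yields the same exponent under the same assumptions, for a quantity that dominates the simple regret.

**Keywords:** Online Planning, Graph Search, Simple Regret.

## 1. Introduction

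An online planner has a simulator and a limited budget with which to choose one good action. Optimistic planners spend this budget on the trajectories whose value could still be the highest (see Munos, 2014). For deterministic systems with discount factor $\gamma$, the `OPD` algorithm of Hren and Munos (2008) does so on a tree of action sequences. Its simple regret after $n$ iterations is $\widetilde{\mathcal O}(n^{-\log\frac1\gamma/\log\kappa})$, where $\kappa$ is the growth rate of the number of near-optimal sequences.

A tree holds one copy of a state for each path that reaches it. The `GBOP-D` algorithm of Leurent and Maillard (2020) merges these copies, and the main result of that paper, its Theorem 16, replaces $\kappa$ by a factor $\kappa_\infty\le\kappa$. The proof first unrolls the graph into a tree, in which nodes may have infinite depth. It then shows that the bounds on the two structures agree (their Lemma 13), that they tighten over time (Lemma 22), and that tighter bounds give smaller branching factors (Lemma 11). The sampling and recommendation rules are analysed separately (Lemmas 14 and 15). Finally, the expanded nodes are counted on either side of a threshold depth, and the count is inverted to bound the depth reached.

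**Related work** We know of no proof of this bound that avoids the unrolled tree. Jiang et al. (2025) follow the same route for a planner used in symbolic regression. Tran et al. (2026) analyse a different graph-based algorithm, for stochastic systems.

The ingredients used here are classical. Enclosing the optimal value between the return of a sampled path and its optimistic completion is the argument of Hren and Munos (2008) on trees, and is akin to the analysis of A\* (see Dechter and Pearl, 1985). Bartlett et al. (2019) also measure near-optimality by the return of a path rather than by its value. Certifying a recommendation by a pessimistic bound on a state graph is the principle of Bounded RTDP (McMahan et al., 2005). Bounding a count by a weighted series is a standard device, often called Rankin's trick. The algorithm, the factor $\kappa_\infty$ and the regret bound are due to Leurent and Maillard.

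**Contributions** We prove this bound, restated in Theorem 7, directly on the graph. The simplification comes from one observation: *a state that is about to be expanded has carried the trivial value bounds at all earlier iterations*. The path that reaches it is therefore near-optimal according to every earlier pair of bounds, and there is no need to follow how the bounds evolve. A single chain of inequalities (Lemma 6) handles both the sampling and the recommendation rule. Summing it over the iterations gives the rate, with no threshold depth, no inversion and no separate case for $\kappa_\infty=1$. We also note in Proposition 8 that the purely asymptotic statement about the simple regret follows from Lemma 6 by pigeonhole alone. No lemma of the original paper is assumed.

## 2. Background

We work in a deterministic Markov Decision Process (MDP) with an arbitrary state space $S$, a finite set $A$ of $K$ actions and a discount factor $\gamma\in(0,1)$. Playing $a$ in state $s$ gives the reward $r(s,a)\in[0,1]$ and leads to the state $P(s,a)$. The optimal discounted return $V(s)$ lies between $0$ and $V_{\max}\overset{def}{=}1/(1-\gamma)$, and satisfies the Bellman equation

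$$V(s)=\max_{a\in A}Q(s,a),\qquad Q(s,a)\overset{def}{=}r(s,a)+\gamma V(P(s,a)).$$

Planning starts from a state $s_0$, and we write $V^\star=V(s_0)$. A sequence $b\in A^h$, of length $|b|=h$, leads from $s_0$ to a state $s(b)$ and collects a discounted return $R(b)$ on the way. Its value is

$$V(b)\overset{def}{=}R(b)+\gamma^hV(s(b))\ \ge\ R(b).\tag{1}$$

After $n$ iterations the planner recommends an action $a_n$, whose *simple regret* is $r_n\overset{def}{=}V^\star-Q(s_0,a_n)$. For $\beta\in(0,\infty]$, the notation $\widetilde{\mathcal O}(n^{-\beta})$ stands for $\mathcal O(n^{-\alpha})$ for every $\alpha<\beta$, as in the original statement.

## 3. Graph-Based Optimistic Planning

This section recalls the algorithm of Leurent and Maillard (2020).

### 3.1. Value bounds

To *expand* a state is to query the simulator there for all $K$ actions. Let $E_n$ be the set of states expanded during the first $n$ iterations, that is, the internal nodes of the search graph. Thus $\emptyset=E_0\subseteq E_1\subseteq\cdots$.

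**Definition 1 (Value bounds)** *For $f:S\to\mathbb R$, let*

$$\mathcal B_n(f)(s)\overset{def}{=}\begin{cases}\max_{a\in A}\big[r(s,a)+\gamma f(P(s,a))\big]&\text{if }s\in E_n,\\ f(s)&\text{otherwise.}\end{cases}$$

*The lower and upper bounds are the pointwise limits $\mathcal L_n=\lim_k\mathcal B_n^k(0)$ and $\mathcal U_n=\lim_k\mathcal B_n^k(V_{\max})$.*

**Lemma 2 (Properties of the bounds)** *Both limits exist and are fixed points of $\mathcal B_n$. They satisfy $0\le\mathcal L_n\le V\le\mathcal U_n\le V_{\max}$, and outside $E_n$ we have $\mathcal L_n=0$ and $\mathcal U_n=V_{\max}$.*

### 3.2. The algorithm

---

**Algorithm 1:** `GBOP-D` (Leurent and Maillard, 2020).

**for** $t=0,\dots,n-1$ **do**

1. Compute $\mathcal U_t$, and let $b_t$ be the empty sequence.
2. While $s(b_t)\in E_t$, append to $b_t$ an action $a$ maximising $r(s(b_t),a)+\gamma\,\mathcal U_t(P(s(b_t),a))$.
3. Expand $s(b_t)$, so that $E_{t+1}=E_t\cup\{s(b_t)\}$.

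**return** an action $a_n$ maximising $r(s_0,a)+\gamma\mathcal L_n(P(s_0,a))$.

---

We call $b_t$ the *walk* of iteration $t$. Throughout, we fix one run of the algorithm, with ties broken arbitrarily.

**Remark 3 (Infinite walks and budget)** *On a graph with cycles, step 2 may go on forever. As in the original analysis, $b_t$ is then an infinite sequence. No state is expanded, and $E_{t+1}=E_t$. An iteration makes at most $K$ simulator calls, so measuring the budget in calls affects only constants.*

## 4. Analysis

We first recall the difficulty measures, then state the one lemma about the algorithm that we need, and finally the regret bound. All proofs are in Appendix A.

### 4.1. Background on the branching factors

**Definition 4 (Difficulty measures)** *For $h,m\ge0$, consider the sets of near-optimal sequences*

$$\begin{aligned}T_h&=\{b\in A^h:\ V^\star-V(b)\le\gamma^hV_{\max}\},\\ T_{h,m}&=\{b\in A^h:\ V^\star-V(b)\le\gamma^h(\mathcal U_m-\mathcal L_m)(s(b))\},\end{aligned}$$

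*and the branching factors*

$$\kappa=\limsup_{h\to\infty}|T_h|^{1/h},\qquad\kappa_m=\limsup_{h\to\infty}|T_{h,m}|^{1/h},\qquad\kappa_\infty=\inf_m\kappa_m.$$

Both sets contain the first $h$ actions of an optimal trajectory, so all these factors lie in $[1,K]$.

**Remark 5 (Agreement with the original definition)** *Leurent and Maillard write $\kappa_\infty$ as a limit, and read the bounds on their unrolled tree. Appendix B compares the two notations. The proofs do not use that comparison.*

### 4.2. What a walk certifies

We control the error of the lower bound at the initial state,

$$\varepsilon_n\overset{def}{=}V^\star-\mathcal L_n(s_0)\ \ge\ 0.$$

A walk is greedy for the upper bound of its own iteration, so its return is close to $V^\star$. It then stays in the graph, so its return counts towards every later lower bound.

**Lemma 6 (Certificate)** *Let $0\le t<n$, and let $b\in A^h$ be a finite prefix of $b_t$, possibly $b_t$ itself. Then*

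$$r_n\ \le\ \varepsilon_n\ \le\ V^\star-R(b)\ \le\ \gamma^hV_{\max}.\tag{2}$$

### 4.3. Regret guarantee

It remains to sum (2) over the walks. The result contains Theorem 16 of Leurent and Maillard (2020).

**Theorem 7 (Regret bound)** *We have $\kappa_\infty\le\kappa$, and `GBOP-D` satisfies*

$$r_n\le\varepsilon_n=\widetilde{\mathcal O}\left(n^{-\log\frac1\gamma/\log\kappa_\infty}\right),$$

*where $\log\frac1\gamma/\log\kappa_\infty=+\infty$ if $\kappa_\infty=1$. More precisely, for all $p>0$ and $n>m\ge0$,*

$$(n-m)\left(\frac{\varepsilon_n}{V_{\max}}\right)^p\ \le\ Z_m(p)\overset{def}{=}\sum_{h\ge0}|T_{h,m}|\,\gamma^{ph}.\tag{3}$$

The original statement concerns only $r_n$, on a fixed MDP. For that statement even the series can be dropped, because $r_n$ takes at most $K$ values.

**Proposition 8 (Eventual optimality)** *On every MDP of Section 2, $r_n=0$ for all large enough $n$.*

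This implies the asymptotic bound on $r_n$ with any exponent, but with a constant that depends on the smallest positive gap $V^\star-Q(s_0,a)$. Theorem 7 does not rely on this effect. Its constant $Z_m(p)$ depends on the MDP only through $\gamma$ and the numbers $|T_{h,m}|$, and it bounds $\varepsilon_n$, which need not ever vanish.

### 4.4. Illustrative example

The exponent of Theorem 7 can be exact for $\varepsilon_n$. Let $\mathcal M$ be the MDP with $K\ge2$ actions in which distinct sequences lead to distinct states and every reward equals $1/2$.

**Proposition 9 (Tightness)** *On $\mathcal M$ we have $\kappa_\infty=K$ and, for all $n\ge1$,*

$$\varepsilon_n\ge\tfrac12\gamma^2V_{\max}\,n^{-\log\frac1\gamma/\log K}.$$

## Conclusion

The regret bound of `GBOP-D` rests on two facts: an optimistic walk of length $h$ certifies an error of at most $\gamma^hV_{\max}$, and no state is expanded twice. The second fact alone accounts for the passage from $\kappa$ to $\kappa_\infty$. How tight the bounds become on states that are already expanded plays no part in the proof.

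# Supplementary Material

**Outline** Sections A.1 to A.3 form the complete proof of Theorem 7. Sections A.4 and A.5 prove the two side propositions. Appendix B compares our notation with that of the original paper.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

**Proof** The operator $\mathcal B_n$ preserves order and fixes $V$. Moreover $\mathcal B_n(0)\ge0$, and $\mathcal B_n(V_{\max})\le V_{\max}$ because $1+\gamma V_{\max}=V_{\max}$. Hence the iterates of $0$ increase and stay below $V$, while those of $V_{\max}$ decrease and stay above $V$. Their limits are fixed points, since a maximum over finitely many actions commutes with pointwise limits. Outside $E_n$ the iterates never change. ■

### A.2. Proof of Lemma 6

**Proof** Iteration $0$ expands $s_0$, so $s_0\in E_n$. By Lemma 2 and the choice of $a_n$,

$$\mathcal L_n(s_0)=r(s_0,a_n)+\gamma\mathcal L_n(P(s_0,a_n))\le Q(s_0,a_n),$$

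which is the first inequality of (2).

Each action of $b$ is played from a state of $E_t\subseteq E_n$. At such a state both $\mathcal L_n$ and $\mathcal U_t$ satisfy the Bellman equation, and the action played attains the maximum for $\mathcal U_t$. Applying this at the $h$ steps of $b$ gives

$$\begin{aligned}\mathcal L_n(s_0)&\ge R(b)+\gamma^h\mathcal L_n(s(b))\ge R(b),\\ V^\star\le\mathcal U_t(s_0)&=R(b)+\gamma^h\,\mathcal U_t(s(b))\le R(b)+\gamma^hV_{\max}.\end{aligned}$$

These are the second and third inequalities. ■

### A.3. Proof of Theorem 7

**Proof** Since $\mathcal U_m-\mathcal L_m\le V_{\max}$, we have $T_{h,m}\subseteq T_h$, and so $\kappa_\infty\le\kappa$.

We now prove (3). If one of the walks $b_m,\dots,b_{n-1}$ is infinite, letting $h\to\infty$ in (2) gives $\varepsilon_n=0$, and (3) holds. Otherwise these walks end at distinct states outside $E_m$, because no state is expanded twice. At such states $\mathcal U_m-\mathcal L_m=V_{\max}$, so (1) and (2) give, for $m\le t<n$,

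$$V^\star-V(b_t)\le V^\star-R(b_t)\le\gamma^{|b_t|}V_{\max}=\gamma^{|b_t|}(\mathcal U_m-\mathcal L_m)(s(b_t)).$$

The walks are thus $n-m$ distinct elements of $\bigcup_hT_{h,m}$. Using (2) again,

$$(n-m)\left(\frac{\varepsilon_n}{V_{\max}}\right)^p\le\sum_{t=m}^{n-1}\gamma^{p|b_t|}\le Z_m(p).$$

Finally, let $0<\alpha<\log\frac1\gamma/\log\kappa_\infty$ and $p=1/\alpha$. Then $\kappa_\infty\gamma^p<1$, so $\kappa_m\gamma^p<1$ for some $m$. For this $m$ the series $Z_m(p)$ converges by the root test, and (3) reads

$$\varepsilon_n\le V_{\max}\left(\frac{Z_m(p)}{n-m}\right)^\alpha=\mathcal O(n^{-\alpha}).$$

By (2), the same bound holds for $r_n$. ■

### A.4. Proof of Proposition 8

**Proof** The finite walks are distinct, as they end at distinct states. If $n>1+K+\dots+K^{h-1}$, one of the first $n$ walks therefore has length at least $h$, and (2) gives $r_n\le\gamma^hV_{\max}$. Hence $r_n\to0$. Since $r_n$ belongs to the finite set $\{V^\star-Q(s_0,a):a\in A\}$, it is eventually zero. ■

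### A.5. Proof of Proposition 9

**Proof** Every sequence has value $V^\star=\frac12V_{\max}$, so $T_{h,m}=A^h$ and $\kappa_\infty=K$.

The search graph is a finite tree, and $R(b)=\frac12V_{\max}(1-\gamma^{|b|})$. The walk $b_t$ is a leaf maximising $R(b)+\gamma^{|b|}V_{\max}=\frac12V_{\max}(1+\gamma^{|b|})$, so it is a shallowest leaf. Likewise, $\mathcal L_n(s_0)$ is the largest return of a leaf. Hence $\varepsilon_n=\frac12V_{\max}\gamma^D$, where $D$ is the depth of the tree after $n$ iterations.

If $D\ge2$, some node of depth $D-1$ has been expanded, and so have all $K^{D-2}$ nodes of depth $D-2$. In every case $D\le2+\log n/\log K$, which gives the claim. ■

## Appendix B. Comparison of Definitions

**Limit and infimum.** By induction on $k$, we have $\mathcal B_m^k(0)\le\mathcal B_{m+1}^k(0)$. Indeed, on $E_m$ the two operators perform the same order-preserving backup, and elsewhere the left-hand side is $0$. Symmetrically, $\mathcal B_m^k(V_{\max})\ge\mathcal B_{m+1}^k(V_{\max})$. Hence $T_{h,m+1}\subseteq T_{h,m}$ and $\inf_m\kappa_m=\lim_m\kappa_m$.

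**Sequences and states.** The tree of Leurent and Maillard consists of the sequences $b$ that can be followed in the search graph, and $b$ is a leaf exactly when $s(b)\notin E_m$. Their operator keeps the values at the leaves and performs the Bellman backup at the other nodes. By induction on $k$, its $k$-th iterate from a constant $c$ takes the value $\mathcal B_m^k(c)(s(b))$ at $b$. Their bounds at $b$ are therefore $\mathcal L_m(s(b))$ and $\mathcal U_m(s(b))$, as in Definition 4.

For sequences outside this tree, the original paper leaves the bounds implicit, and Definition 4 uses those of the final state. The other natural choice is the trivial pair $(0,V_{\max})$. It gives sets lying between $T_{h,m}$ and $T_h$, hence a factor between our $\kappa_\infty$ and $\kappa$. Theorem 7 thus implies the original statement under either reading.
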